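# Linear stochastic approximation driven by slowly varying Markov chains: sharp tracking thresholds without positive definiteness

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider linear stochastic approximation with decreasing step-sizes, driven by a Markov chain that depends on a moving parameter. Konda and Tsitsiklis proved that the iterates track the moving equilibrium if the mean matrix is uniformly positive definite. We replace this hypothesis by a sector condition, under which the matrix may be singular, change rank, and have a rotating null space. We give almost sure tracking rates and find the critical speed of the parameter for several notions of tracking. Examples show that tracking can fail at the critical speed itself.

*Keywords:* Stochastic approximation; Two time scales; Singular linear systems; Temporal difference learning

## 0. Introduction

When the noise in a stochastic approximation algorithm depends on a moving parameter $\theta_k$, the iterates need not have a limit. One asks instead whether they follow the equilibrium associated with the current parameter. Konda and Tsitsiklis [11] answered this question for iterations with Markov noise and mean update direction $\bar h(\theta)-\bar G(\theta)r$. They showed that the iterates track $\bar G(\theta_k)^{-1}\bar h(\theta_k)$, provided that $\theta_k$ moves on a slower time scale and $\bar G(\theta)$ is positive definite uniformly in $\theta$.

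Later work covers nonlinear iterations with controlled Markov noise [8], stability of coupled iterations [13], rates for projected iterations [15], non-expansive slow dynamics [5], and finite-time tracking of affine contractions [10]. These results concern fast dynamics with a unique stable equilibrium. Borkar [4] dispenses with uniqueness for iterates that are assumed bounded.

Two lines of work are closer to ours. Singular mean matrices have been treated when the underlying system is *fixed*, both for simulation-based linear solvers [20] and for temporal difference learning with arbitrary features [19,21]. Walton [18] lets the chain vary and its smallest stationary probability decay. His algorithms are tabular, so that the target remains unique and Lipschitz in the transition matrix.

Here the matrix is allowed to be both singular and moving. The equilibria then form an affine set that may depend discontinuously on $\theta$, and the iterates may be unbounded. We prove that, under the step-size conditions of [11], the conclusion of [11] still holds along every sequence of times at which $\bar G(\theta_k)^{-1}$ is bounded, however degenerate the matrix is in between. We also determine how slowly $\theta_k$ must move for the residual of the equation $\bar G(\theta_k)r=\bar h(\theta_k)$ to vanish along the whole sequence. The obstruction is a form of the drift and bursting known in adaptive control [1,14,16]. We are not aware of earlier results that identify these thresholds.

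Section 1 explains where the sector condition comes from, and Section 2 states the results. Sections 3–5 prove the tracking theorem, and Section 6 gives the counterexamples.

## 1. Motivation

Let $\{X_k\}$ be an irreducible finite-state chain whose transition probabilities depend on a policy parameter $\theta$. Let $g$ be a reward function, $\eta\in[0,1)$ a discount factor, and $\phi_\theta(x)\in\mathbb R^m$ a feature vector. TD(0) moves its weight vector $r$ in the direction $h_\theta(X_k,X_{k+1})-G_\theta(X_k,X_{k+1})r$, where

$$h_\theta(x,y)=g(x)\phi_\theta(x),\qquad G_\theta(x,y)=\phi_\theta(x)\big(\phi_\theta(x)-\eta\phi_\theta(y)\big)'.$$

Let $\bar h(\theta)$ and $\bar G(\theta)$ be the steady-state means. Uniform positive definiteness requires the features to be linearly independent uniformly in $\theta$. In actor-critic methods the features include the score functions of the policy [12]. For a softmax policy these are typically either linearly dependent from the start or degenerate as the policy becomes deterministic.

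A weaker property always holds. Let $\nu(u)^2$ be the steady-state mean of $(u'\phi_\theta(X_k))^2$. As in [17], stationarity and the Cauchy–Schwarz inequality give

$$u'\bar G(\theta)u\ge(1-\eta)\nu(u)^2,\qquad |u'\bar G(\theta)v|\le(1+\eta)\nu(u)\nu(v),\qquad |u'\bar h(\theta)|\le\nu(u)\max|g|.$$

Thus $\bar G(\theta)$ and $\bar h(\theta)$ are controlled by the quadratic form of $\bar G(\theta)$, with constants that depend on neither the policy nor the features. This is the property that we will assume.

## 2. Main result

Let $\{P_\theta:\theta\in\mathbb R^n\}$ be transition kernels on a Polish space $\mathbb Y$. We study the iteration of [11],

$$\begin{aligned}r_{k+1}&=r_k+\gamma_k\big(h_{\theta_k}(Y_{k+1})-G_{\theta_k}(Y_{k+1})r_k\big)+\gamma_k\xi_{k+1}r_k,\\ \theta_{k+1}&=\theta_k+\beta_kH_{k+1},\end{aligned}\tag{1}$$

with $r_k\in\mathbb R^m$. All functions are jointly measurable, and all processes are adapted to a filtration $\{\mathscr F_k\}$. We write $|\cdot|$ for the Euclidean norm and the induced matrix norm. A random sequence $\{Z_k\}$ is called *tame* if $\sup_k\mathbf E[|Z_k|^d]<\infty$ for every $d>0$. Sums and products of tame sequences are tame. Time is measured by

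$$t_k=1+\sum_{l<k}\gamma_l .$$

**Assumption 1** (Step-sizes). The $\gamma_k$ are positive, deterministic and non-increasing. Moreover, $t_k\to\infty$ and $\gamma_k=O(t_k^{-\alpha})$ for some $\alpha>0$.

**Assumption 2** (Markov noise). We have $\mathbf P(Y_{k+1}\in\cdot\mid\mathscr F_k)=P_{\theta_k}(Y_k,\cdot)$.

**Assumption 3** (Poisson equation). Let $F_\theta=[h_\theta,-G_\theta]$, an $m\times(m+1)$ matrix function. There exist $\bar F(\theta)=[\bar h(\theta),-\bar G(\theta)]$ and $\hat F_\theta(\cdot)$ such that:

1. $\hat F_\theta=F_\theta-\bar F(\theta)+P_\theta\hat F_\theta$.
2. $\bar F$ is bounded and Lipschitz on $\mathbb R^n$.
3. $\{F_{\theta_k}(Y_{k+1})\}$ and $\{\hat F_{\theta_k}(Y_{k+1})\}$ are tame.
4. $|(P_\theta\hat F_\theta)(y)-(P_{\bar\theta}\hat F_{\bar\theta})(y)|\le L(y)|\theta-\bar\theta|$, where $\{L(Y_k)\}$ is tame.

**Assumption 4** (Parameter updates). The sequence $\{H_k\}$ is tame. The $\beta_k\ge0$ are deterministic, with $\beta_k=O(\gamma_k)$.

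**Assumption 5** (Martingale noise). The $m\times m$ matrices $\xi_k$ form a tame martingale difference sequence.

**Assumption 6** (Sector condition). We have $u'\bar G(\theta)u\ge0$ for all $u,\theta$. With $\|u\|_\theta=(u'\bar G(\theta)u)^{1/2}$, there is some $K>0$ such that, for all $u,v,\theta$,

$$|u'\bar G(\theta)v|\le K\|u\|_\theta\|v\|_\theta,\qquad |u'\bar h(\theta)|\le K\|u\|_\theta .$$

We call $\sigma\in[0,1)$ a *degeneracy exponent* if, w.p.1, there is some $a>0$ with

$$\|u\|_{\theta_k}^2\ge a\,t_k^{-\sigma}|u|^2\qquad\text{for all }k,u.\tag{2}$$

By convention, $\sigma=1$ is always a degeneracy exponent, and no lower bound is required in that case. The residual and the speed of the parameter are

$$\rho_k=\bar G(\theta_k)r_k-\bar h(\theta_k),\qquad \varepsilon_k=\max_{l:\ t_k/2\le t_l\le t_k}\frac{|\theta_k-\theta_l|}{1+t_k-t_l}.$$

When $\bar G(\theta_k)$ is invertible, we put $r_k^*=\bar G(\theta_k)^{-1}\bar h(\theta_k)$.

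**Theorem 7.** *Let Assumptions 1–6 hold, and let $\sigma\in[0,1]$ be a degeneracy exponent. Suppose that $\alpha>\sigma$ or $\sum_k\gamma_k^2<\infty$. Then the following hold on almost every sample path, for every $\delta>0$.*

*(a) $|r_k|=O(t_k^{\sigma/2})$.*

*(b) If $\varepsilon_k\log t_k\to0$, then $|\rho_k|/(1+|r_k|)\to0$. Moreover, $r_k-r_k^*\to0$ along every subsequence on which $\bar G(\theta_k)^{-1}$ exists and is bounded.*

*(c) If $\sigma<1$, then*
$$|r_k-r_k^*|=O\big(\varepsilon_kt_k^{5\sigma/2}+t_k^{\sigma-\alpha/2+\delta}\big).$$

*(d) If $0<\sigma<\alpha$, then*
$$|\rho_k|=O\big(\varepsilon_k^{\kappa}t_k^{\sigma/2}+t_k^{-\sigma/2}+t_k^{(\sigma-\alpha)/2+\delta}\big)$$
*with $\kappa=1/2$. If $\bar G$ has a Lipschitz derivative on $\mathbb R^n$, this holds with $\kappa=2/3$.*

*(e) If $0<\sigma<\alpha$ and $\varepsilon_kt_k^{\sigma/2}\to0$, then $t_k^{-1}\sum_{l<k}\gamma_l|\rho_l|^2\to0$.*

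For $0<\sigma<\alpha$, each conclusion in the following table therefore holds whenever $\varepsilon_k=o(\psi(t_k))$.

| Row | Conclusion | $\psi(t)$ |
|---|---|---|
| 1 | $\rho_k/(1+\lvert r_k\rvert)\to0$ | $1/\log(1+t)$ |
| 2 | $t_k^{-1}\sum_{l<k}\gamma_l\lvert\rho_l\rvert^2\to0$ | $t^{-\sigma/2}$ |
| 3 | $\rho_k\to0$, if $\bar G$ has a Lipschitz derivative | $t^{-3\sigma/4}$ |
| 4 | $\rho_k\to0$ | $t^{-\sigma}$ |
| 5 | $r_k-r_k^*\to0$, if $\sigma<1$ and $\alpha>2\sigma$ | $t^{-5\sigma/2}$ |

The next theorem shows that $o$ cannot be replaced by $O$.

**Theorem 8.** *Let $0<\sigma\le1$.*

*(a) Fix a row of the table, with $\sigma\le1/2$ in the case of row 5. Fix any step-sizes that satisfy Assumption 1 and $\gamma_0\le1/4$. There is a noiseless instance of (1) that satisfies Assumptions 2–6, Eq. (2), and $\varepsilon_k=O(\psi(t_k))$, and for which the conclusion of that row fails. In rows 1–3, $\bar G$ has a Lipschitz derivative.*

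*(b) There is an instance with $\alpha=\sigma$ that satisfies Assumptions 1–6, Eq. (2), and $\varepsilon_k=o(t_k^{-1})$, and for which $\rho_k$ does not converge to zero in probability.*

Assumptions 2, 3 and 5 are those of [11]. The moment bounds are written there at $Y_k$, but the proof of Lemma 8 of [11] uses them at $Y_{k+1}$, and we read them in that sense.

The other three assumptions are weaker than their counterparts.

- Square summability gives $\gamma_kt_k\le\gamma_0+\sum_l\gamma_l^2$, so Assumption 1 holds with $\alpha=1$.
- The condition $\sum_k(\beta_k/\gamma_k)^d<\infty$ of [11] implies Assumption 4. By Lemma 9 below, it also makes $\varepsilon_k$ decay at least as fast as a power of $t_k$.
- Uniform positive definiteness, with $\bar F$ bounded, implies Assumption 6 and allows $\sigma=0$.

Hence part (c) contains the theorem of [11] and adds a rate. Part (b) applies under Assumptions 1–5 of [11] and the sector condition alone.

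As an illustration, let $\gamma_k=(k+1)^{-g}$ with $1/2<g<1$, let $H_k$ be bounded, and assume nothing about the rank of $\bar G$. Rows 2, 3 and 4 apply when $\beta_k$ is $o(k^{-(1+g)/2})$, $o(k^{-(3+g)/4})$ and $o(k^{-1})$, respectively. Each condition permits $\sum_k\beta_k=\infty$, so $\theta_k$ need not converge.

Semidefiniteness alone cannot replace Assumption 6. If $\bar G=0$ and $\bar h\ne0$, or if $\bar G$ is skew-symmetric, the residual need not vanish even with constant $\theta$ and no noise. We do not claim that row 5 is sharp for $\sigma>1/2$, or that every term in the rates is optimal.

## 3. Overview of the proof

Define

$$x_k=\begin{pmatrix}1\\ r_k\end{pmatrix},\qquad N_{k+1}=F_{\theta_k}(Y_{k+1})-\bar F(\theta_k)+[0,\xi_{k+1}],\qquad D_{k+1}=1+\sup_\theta|\bar F(\theta)|+|N_{k+1}|.$$

The sequence $\{D_k\}$ is tame, and

$$r_{k+1}=r_k-\gamma_k\rho_k+\gamma_kN_{k+1}x_k,\qquad |x_{k+1}-x_k|\le\gamma_kD_{k+1}|x_k|.\tag{3}$$

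The proof in [11] starts by showing that the iterates are bounded, which can be false here. In Section 4 we average the noise against the *direction* of $x_k$, which is always bounded. This gives $|x_k|=O(R)$ with $R=t_k^{\sigma/2}$.

In Section 5 we freeze the coefficients over an interval of length $T$. The frozen system need not contract, but the sector condition gives $|Ge^{-TG}|=O(1/T)$. The initial condition therefore contributes about $R/T$ to the residual, while the motion of the parameter contributes about $\varepsilon_kTR$. Balancing these gives the exponent $1/2$. A smooth semidefinite matrix must vary slowly in the directions in which it is small, and this improves the exponent to $2/3$.

If $\alpha\le\sigma$ in Theorem 7, the step-sizes are square summable, and we may replace $\alpha$ by 1. In proving that theorem we therefore assume that either $\alpha>\sigma$, or $\alpha=\sigma=1$ and $\sum_k\gamma_k^2<\infty$.

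The letters $C,c$ denote positive constants that may change from line to line. In pathwise statements they may depend on the path and on $\delta$, but not on time indices. A pair $i\le k$ is called a *window*, written $[i,k]$, if $t_k-t_i\le\min\{t_k/2,t_k^\alpha\}$.

## 4. Proof of the growth bound

We first relate the speed $\varepsilon_k$ to the step-sizes.

**Lemma 9.** *Let $\nu>0$. Suppose that $\beta_k/\gamma_k=O(t_k^{-\nu})$, or that $\sum_k(\beta_k/\gamma_k)^d<\infty$ for some $d\ge1$ and $\nu=\alpha/d$. Then $\varepsilon_k=O(t_k^{\delta-\nu})$ for every $\delta>0$, w.p.1.*

Summability for some $d<1$ implies summability for $d=1$, so the restriction on $d$ is harmless.

**Proof.** For integers $p\ge1$, let $I_p=\{l:p\le t_l<p+1\}$, so that $\sum_{I_p}\gamma_l\le1+\gamma_0$. In both cases $\sum_{I_p}\beta_l=O(p^{-\nu})$. In the second case this follows from Hölder's inequality:

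$$\sum_{I_p}\beta_l\le C\Big(\sum_{I_p}\gamma_l(\beta_l/\gamma_l)^d\Big)^{1/d}\le Cp^{-\alpha/d}.$$

By Minkowski's inequality, $p^\nu\sum_{I_p}\beta_l|H_{l+1}|$ is a tame sequence in $p$. By Markov's inequality and the Borel–Cantelli lemma, it is $O(p^\delta)$ w.p.1. Finally, the indices between $l$ and $k$ meet at most $t_k-t_l+2$ of the sets $I_p$. □

The next lemma controls the noise without any prior bound on the iterates. It uses the Poisson decomposition of [3,11] and, as in [2], high moments in place of square summability. We need the following form of Burkholder's inequality [7]: for martingale differences $\Delta_l$ and $d\ge2$,

$$\Big\|\max_k\Big|\sum_{l\le k}\Delta_l\Big|\Big\|_{L^d}\le C_d\Big(\sum_l\|\Delta_l\|_{L^d}^2\Big)^{1/2}.$$

Define

$$e_l=2\gamma_l\frac{r_l'N_{l+1}x_l}{|x_l|^2}+\gamma_l^2D_{l+1}^2 .$$

**Lemma 10.** *W.p.1, for every $\delta>0$ there is some $C$ such that, for all windows $[i,k]$ and all integers $1\le b\le t_k$,*

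$$\Big|\sum_{l=i}^{k-1}e_l\Big|+\sum_{l=i}^{k-1}\gamma_l^2D_{l+1}^2+\Big|\sum_{l=i}^{k-1}\frac{\gamma_lN_{l+1}x_l}{\max(b,|x_l|)}\Big|\le Ct_k^{\delta-\alpha/2}(1+t_k-t_i)^{1/2}.$$

*If $\sum_k\gamma_k^2<\infty$, the partial sums of $\sum_le_l$ are bounded w.p.1.*

**Proof.** The vector $y_l=x_l/\max(b,|x_l|)$ satisfies $|y_l|\le1$ and

$$|y_{l+1}-y_l|\le\frac{2|x_{l+1}-x_l|}{\max(b,|x_l|)}\le2\gamma_lD_{l+1}.$$

For $b=1$ it equals $x_l/|x_l|$. To handle the terms involving $N$, it thus suffices to bound $\sum\gamma_lw_lN_{l+1}$, where $w_l$ is a component of $y_l$ or a product of two components. These weights are adapted, with $|w_l|\le1$ and $|w_{l+1}-w_l|\le4\gamma_lD_{l+1}$. Put

$$\begin{aligned}U_l&=(P_{\theta_l}\hat F_{\theta_l})(Y_l)=\mathbf E[\hat F_{\theta_l}(Y_{l+1})\mid\mathscr F_l],\\ M_{l+1}&=\hat F_{\theta_l}(Y_{l+1})-U_l+[0,\xi_{l+1}],\\ V_{l+1}&=\gamma_l^{-1}\big(U_{l+1}-(P_{\theta_l}\hat F_{\theta_l})(Y_{l+1})\big).\end{aligned}$$

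By Assumptions 2–5, these sequences are tame and $\{M_l\}$ is a martingale difference sequence. The Poisson equation gives $N_{l+1}=M_{l+1}+U_l-U_{l+1}+\gamma_lV_{l+1}$. Summation by parts yields

$$\begin{aligned}\sum_{l=i}^{k-1}\gamma_lw_lN_{l+1}={}&\sum_{l=i}^{k-1}\gamma_lw_lM_{l+1}+\gamma_iw_iU_i-\gamma_kw_kU_k\\&+\sum_{l=i}^{k-1}\Big((\gamma_{l+1}w_{l+1}-\gamma_lw_l)U_{l+1}+\gamma_l^2w_lV_{l+1}\Big).\end{aligned}$$

Let $J$ be a finite deterministic interval of indices, and let $s=\sum_J\gamma_l^2$. Let $Z_J$ be the largest norm of the left-hand side over $\{i,\dots,k-1\}\subset J$. We bound the $L^d$ norms of the corresponding maxima on the right.

- The martingale term contributes at most $C_d\sqrt s$.
- Each boundary term is at most $\big(\sum_J\gamma_l^2(|U_l|^2+|U_{l+1}|^2)\big)^{1/2}$, and so contributes at most $C_d\sqrt s$.
- We have $|\gamma_{l+1}w_{l+1}-\gamma_lw_l|\le\gamma_l-\gamma_{l+1}+4\gamma_l^2D_{l+1}$ and $\sum_J(\gamma_l-\gamma_{l+1})\le\sqrt s$. Hence the last sum contributes at most $C_d(\sqrt s+s)$.

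Thus $\|Z_J\|_{L^d}\le C_d(\sqrt s+s)$, uniformly in $b$. The same bound holds for $\sum_J\gamma_l^2D_{l+1}^2$. Letting $J$ increase to the set of all indices proves the last assertion.

Now take $J=\{l:p\le t_l<q\}$, with integers $1\le p<q\le2p+2$ and $b\le2p+2$. Then $s\le Cs_{pq}$, where $s_{pq}=p^{-\alpha}(q-p)$. Each of the above random variables exceeds $p^\delta(\sqrt{s_{pq}}+s_{pq})$ with probability $O(p^{-\delta d})$. There are $O(p^2)$ pairs $(q,b)$ for each $p$. If $\delta d>3$, only finitely many of these events occur, w.p.1.

A window $[i,k]$ is covered by the choice $p=\lfloor t_i\rfloor$, $q=\lfloor t_k\rfloor+1$. For this choice $t_k<2p+2$ and $s_{pq}\le Ct_k^{-\alpha}(1+t_k-t_i)\le C$, which gives the stated bound. □

Let $Q_l=\|r_l\|_{\theta_l}^2$. The next lemma contains Theorem 7(a).

**Lemma 11.** *W.p.1, there is some $C$ such that, for all $i\le k$,*

$$|x_k|^2\le Ct_k^\sigma,\qquad\sum_{l=i}^{k-1}\gamma_lQ_l\le C(t_k^\sigma+t_k-t_i),\tag{4}$$

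*and $|x_k|\le C|x_i|$ whenever $t_k-t_i\le2$.*

**Proof.** Let $v_l=|x_l|^2$. Assumption 6 gives $2r_l'\rho_l\ge2Q_l-2K\sqrt{Q_l}\ge Q_l-K^2$. Squaring (3), we obtain

$$v_{l+1}+\gamma_lQ_l\le(1+e_l)v_l+K^2\gamma_l .$$

Put $a=0$ if $\sigma=1$, so that $Q_l\ge at_l^{-\sigma}(v_l-1)$ in all cases. Then

$$v_{l+1}+\tfrac12\gamma_lQ_l\le\exp\big(e_l-\tfrac a2\gamma_lt_l^{-\sigma}\big)v_l+C\gamma_l .$$

With $B_{i,k}=\sum_{l=i}^{k-1}(e_l-\frac a2\gamma_lt_l^{-\sigma})$, induction gives

$$v_k+\tfrac12\sum_{l=i}^{k-1}e^{B_{l+1,k}}\gamma_lQ_l\le e^{B_{i,k}}v_i+C\sum_{l=i}^{k-1}e^{B_{l+1,k}}\gamma_l .\tag{5}$$

Divide the indices into blocks at

$$k_0=0,\qquad k_{j+1}=\min\Big\{k>k_j:\sum_{l=k_j}^{k-1}\gamma_lt_l^{-\sigma}\ge\tfrac14\Big\}.$$

These indices are finite, because $\gamma_l/t_l\ge\log(t_{l+1}/t_l)$. The length $t_{k_{j+1}}-t_{k_j}$ of block $j$ is at least $t_{k_j}^\sigma/4$. For large $j$ and $k_j\le i\le k\le k_{j+1}$, we have $t_k-t_i\le t_k^\sigma/2$. Hence $[i,k]$ is a window, $t_{k_{j+1}}\le2t_{k_j}$, and Lemma 10 gives

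$$\eta_j:=\max_{k_j\le i\le k\le k_{j+1}}\Big|\sum_{l=i}^{k-1}e_l\Big|\le Ct_{k_j}^{\delta-(\alpha-\sigma)/2}.$$

Suppose first that $\sigma=1$. If $\alpha>1$, then $\sum_j\eta_j<\infty$, since $t_{k_j}$ grows geometrically. Otherwise the last assertion of Lemma 10 applies. In either case $|B_{i,k}|\le C$, and (5) with $i=0$ proves (4).

Suppose next that $\sigma<1$. Then $\alpha>\sigma$, so $\eta_j\to0$. All but finitely many complete blocks contribute at most $-a/16$ to $B_{i,k}$, and $|B_{i,k}|\le C$ within any block. Therefore

$$B_{i,k}\le C-c\sum_{l=i}^{k-1}\gamma_lt_l^{-\sigma}\le C-c(t_k-t_i)t_k^{-\sigma}.$$

Taking $i=0$ in (5) and comparing the last sum with an integral gives $v_k\le Ct_k^\sigma$. Applied to a single block, (5) now bounds $\sum\gamma_lQ_l$ by a constant times the length of the block. The blocks that meet $\{i,\dots,k-1\}$ have total length at most $t_k-t_i+Ct_k^\sigma$. This proves (4).

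In both cases $B_{i,k}\le C$. The last assertion follows from (5) and $v_i\ge1$. □

## 5. Proof of Theorem 7

Fix a sample path on which Lemmas 10 and 11 hold. We first compare the iteration with a system with constant coefficients.

**Lemma 12.** *Let $F_*=[h,-G]$ satisfy $|F_*|\le\sup|\bar F|$, and put $\Phi(s)=e^{-sG}$. Let $[i,k]$ be a window with $k$ sufficiently large, and put $T=t_k-t_i$ and $X=\max_{i\le l\le k}|x_l|$. Then*

$$r_k=\Phi(T)r_i+\int_0^T\Phi(s)(h+f(s))\,ds+\Phi(T)S(T)+\int_0^TG\Phi(s)S(s)\,ds,\tag{6}$$

$$Gr_k-h=\Phi(T)(Gr_i-h)+\int_0^TG\Phi(s)f(s)\,ds+G\Phi(T)S(T)+\int_0^TG^2\Phi(s)S(s)\,ds.\tag{7}$$

*Here $f(s)=(\bar F(\theta_l)-F_*)x_l$ for $t_l\le t_k-s<t_{l+1}$, and, uniformly in $F_*$,*

$$|S(s)|\le CXt_k^{\delta-\alpha/2}(1+s)^{1/2}.$$

**Proof.** Let $r(t)$ be the piecewise linear function with $r(t_l)=r_l$. On $(t_l,t_{l+1})$,

$$\dot r(t)=h-Gr(t)+f(t_k-t)+\big[N_{l+1}x_l+G(r(t)-r_l)\big].$$

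Let $S(s)$ be the integral of the bracket over $[t_k-s,t_k]$. Variation of constants and an integration by parts give (6). Multiplying by $G$ and using $\int_0^TG\Phi(s)\,ds=I-\Phi(T)$ gives (7).

The first part of $S(s)$ is a convex combination of two sums $\sum_{l=j}^{k-1}\gamma_lN_{l+1}x_l$, with $j\ge i$ and $t_k-t_j\le s+\gamma_0$. The second part is at most $CX\sum_{l=j}^{k-1}\gamma_l^2D_{l+1}^2$ for such a $j$. By Lemma 11, $b=\lceil X\rceil$ is at most $t_k$ for large $k$. Lemma 10 with this $b$ gives the bound on $S$. □

The next lemma is the classical smoothing estimate for sectorial operators (cf. [9]). We prove it in order to obtain constants that are independent of $\theta$.

**Lemma 13.** *Let $G=\bar G(\theta)$, and suppose that $\|u\|_\theta^2\ge\mu|u|^2$ for all $u$, where $\mu\ge0$. For $s\ge0$ and $|w|=1$,*

$$|G^j\Phi(s)|\le C(1+s)^{-j}e^{-\mu s/2}\quad(j=0,1,2),$$

$$\|(G^j\Phi(s))'w\|_\theta\le C(1+s)^{-j-1/2}\quad(j=0,1).$$

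**Proof.** Differentiating $|\Phi(s)w|^2$ shows that $|\Phi(s)|\le e^{-\mu s}$. Let $y=\Phi(s)w$ and $z=Gy$. Assumption 6 gives

$$|z|^4=(z'Gy)^2\le K^2\|z\|_\theta^2\,y'z\le K^2\|z\|_\theta^2|z|.$$

Since $\dot z=-Gz$, either $z$ vanishes identically or

$$\frac{d|z|}{ds}=-\frac{\|z\|_\theta^2}{|z|}\le-\frac{|z|^2}{K^2}.$$

Hence $|G\Phi(s)|\le\min\{|G|,K^2/s\}$. The factorization $G^j\Phi(s)=(G\Phi(s/4))^j\Phi(s-js/4)$ gives the first bound. The second follows from the first and $\|u\|_\theta^2\le|u||G'u|$. □

The last lemma is a bilinear version of Glaeser's inequality [6].

**Lemma 14.** *Suppose that $\bar G$ has a Lipschitz derivative, and put $\Delta=|\theta-\bar\theta|$. Then*

$$|u'(\bar G(\theta)-\bar G(\bar\theta))v|\le C\Delta\big(\|u\|_\theta|v|+|u|\|v\|_{\bar\theta}+\Delta|u||v|\big).$$

**Proof.** We may assume that $|u|=|v|=1$ and $\Delta>0$. Non-negativity and Taylor's formula give

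$$\|u\|_{\theta+z}^2\le\|u\|_{\theta+z}^2+\|u\|_{\theta-z}^2\le2\|u\|_\theta^2+C|z|^2,$$

and likewise for $v$ around $\bar\theta$. Put $b=\|u\|_\theta+\|v\|_{\bar\theta}+\Delta$. By Assumption 6, the function $g=u'\bar G(\cdot)v$ satisfies $|g|\le Cb^2$ on the ball of radius $b$ around $\theta$. Taylor's formula at distance $b$ in the direction of the gradient gives $|\nabla g(\theta)|\le Cb$. Hence $|g(\theta)-g(\bar\theta)|\le Cb\Delta+C\Delta^2\le Cb\Delta$. □

**Proof of part (b).** Suppose that $|\rho_k|\ge4\eta|x_k|$ along a subsequence, for some $\eta\in(0,1)$. Pass to a further subsequence along which $\bar F(\theta_k)\to F_*=[h,-G]$. The limit satisfies the inequalities of Assumption 6. Thus $u'Gu=0$ implies $Gu=G'u=0$ and $u'h=0$.

Let $\Pi$ be the orthogonal projection onto $\ker G$. It follows that $\Pi G=0$ and $\Pi h=0$. Moreover, there is some $\mu>0$ with $u'Gu\ge\mu|u|^2$ on the invariant subspace $(\ker G)^\perp$. Put

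$$p_l=|Gr_l-h|,\qquad q_l=1+|\Pi r_l|.$$

Then $|x_l|\le C(p_l+q_l)$.

For large $k$ in the subsequence, let $J=\lceil2\mu^{-1}\log t_k\rceil$. Choose $i_0<\dots<i_J=k$ with $1\le t_{i_{j+1}}-t_{i_j}\le2$. For $i_0\le l\le k$,

$$|\bar F(\theta_l)-F_*|\le|\bar F(\theta_k)-F_*|+C\varepsilon_k(1+2J),$$

and the right-hand side tends to zero. On each window $[i_j,i_{j+1}]$, Lemma 11 gives $X\le C|x_{i_j}|$. Applying (7), and (6) multiplied by $\Pi$, we obtain numbers $\zeta_k\to0$ such that, for all $j<J$,

$$p_{i_{j+1}}\le e^{-\mu}p_{i_j}+\zeta_k(p_{i_j}+q_{i_j}),\qquad q_{i_{j+1}}\ge q_{i_j}-\zeta_k(p_{i_j}+q_{i_j}).$$

For large $k$, these inequalities have two consequences.

- If $p_{i_j}\le\eta q_{i_j}$, then $p_{i_{j+1}}\le\eta q_{i_{j+1}}$.
- If $p_{i_j}>\eta q_{i_j}$, then $p_{i_{j+1}}\le e^{-\mu/2}p_{i_j}$.

If $p_k>\eta q_k$, the second alternative must hold for every $j$. Lemma 11 then gives $\eta<p_k\le Ce^{-\mu J/2}t_k^{1/2}\le Ct_k^{-1/2}$, which is impossible for large $k$. Therefore $p_k\le\eta q_k\le2\eta|x_k|$. Since $|\rho_k|\le p_k+o(|x_k|)$, this contradicts the choice of the subsequence.

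Along a subsequence with bounded inverses, $r_k^*$ is bounded and $|r_k-r_k^*|\le C|\rho_k|=o(1+|r_k|)$. This forces $r_k$ to be bounded there, and hence $r_k-r_k^*\to0$. □

In the remaining parts, put $R=t_k^{\sigma/2}$ and $\omega=Rt_k^{\delta-\alpha/2}$. With $F_*=\bar F(\theta_k)$, Lemmas 11 and 12 give

$$|f(s)|\le C\varepsilon_kR(1+s),\qquad|S(s)|\le C\omega(1+s)^{1/2}.\tag{8}$$

**Proof of part (c).** Take $F_*=\bar F(\theta_k)$ and $\mu=a/R^2$. Fix $\sigma'$ with $\sigma<\sigma'<\min(1,\alpha)$, and choose a window with $t_k^{\sigma'}\le T\le2t_k^{\sigma'}$. We have $\int_0^T\Phi(s)h\,ds=(I-\Phi(T))r_k^*$ and $|r_k^*|\le CR^2$. By (6), (8) and Lemma 13,

$$|r_k-r_k^*|\le Ce^{-\mu T/2}(R^2+\omega\sqrt T)+C\int_0^\infty e^{-\mu s/2}\Big(\varepsilon_kR(1+s)+\frac{\omega}{\sqrt{1+s}}\Big)ds.$$

The first term decays faster than every power of $t_k$. The integral is $O(\varepsilon_kR^5+\omega R)$, which is the required bound. □

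**Proof of part (d).** If $\varepsilon_k>1$, the bound follows from part (a). Otherwise put $\tau=\min\{2\varepsilon_k^{-\kappa},R^2/2\}$. For large $k$ we have $\tau\ge2$, and there is a window with $\tau/2\le T\le\tau$. Apply (7) with $F_*=\bar F(\theta_k)$.

By (8) and Lemma 13, the terms containing $S$ are at most $C\omega$. For $|w|=1$, we have $|w'\Phi(T)h|\le K\|\Phi(T)'w\|_{\theta_k}\le C/\sqrt T$. Since $T\le R^2$,

$$|\Phi(T)(Gr_i-h)|\le\frac{CR}T+\frac C{\sqrt T}\le\frac{CR}T\le C\Big(\varepsilon_k^\kappa R+\frac1R\Big).$$

The term containing $f$ is at most $C\varepsilon_kTR$. For $\kappa=1/2$ this is at most $C\varepsilon_k^{1/2}R$, which proves the first assertion.

In the smooth case take $\kappa=2/3$, and put $u=(G\Phi(s))'w$ with $|w|=1$. Lemma 13 gives $|u|\le C(1+s)^{-1}$ and $\|u\|_{\theta_k}\le C(1+s)^{-3/2}$. For $t_l\le t_k-s<t_{l+1}$, we have $|\theta_k-\theta_l|\le C\varepsilon_k(1+s)$. The Lipschitz property of $\bar h$, and Lemma 14 with $v=r_l$, yield

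$$|u'f(s)|\le C\varepsilon_k\Big(1+\frac R{\sqrt{1+s}}+\sqrt{Q_l}+\varepsilon_kR(1+s)\Big).$$

By (4) and the Cauchy–Schwarz inequality, $\sum_{l=i}^{k-1}\gamma_l\sqrt{Q_l}\le CR\sqrt T$. Also $T\le R\sqrt T$. Integration gives

$$\Big|\int_0^TG\Phi(s)f(s)\,ds\Big|\le CR\big(\varepsilon_k\sqrt T+\varepsilon_k^2T^2\big)\le C\varepsilon_k^{2/3}R.\qquad\square$$

**Proof of part (e).** Fix $\tau\ge1$, and take $\delta$ small enough that $\omega\to0$. For large $k$, consider any $i$ with $\tau\le t_k-t_i\le2\tau$, and apply (7) with $F_*=\bar F(\theta_i)$. Since $\varepsilon_kR\to0$, we obtain $\rho_k=\Phi(T)\rho_i+o(1)$, uniformly over these $i$.

Assumption 6 gives $|u'\rho_i|\le K\|u\|_{\theta_i}(1+\sqrt{Q_i})$. Taking $u=\Phi(T)'w$ and using Lemma 13, we find

$$|\rho_k|^2\le C(1+Q_i)/\tau+o(1),$$

with $C$ independent of $\tau$. Average this over the above indices $i$ with weights $\gamma_i$, whose total is at least $\tau/2$ for large $k$. Then multiply by $\gamma_k$ and sum over $k<j$. For each $i$, the indices $k$ involved have total weight at most $\tau+\gamma_0$. By (4),

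$$\sum_{k<j}\gamma_k|\rho_k|^2\le\frac C\tau\sum_{i<j}\gamma_i(1+Q_i)+o(t_j)\le\frac{Ct_j}\tau+o(t_j).$$

Divide by $t_j$, let $j\to\infty$, and then let $\tau\to\infty$. □

## 6. Proof of Theorem 8

In all the examples $\mathbb Y$ is a single point, $F_\theta=\bar F(\theta)$ and $\hat F_\theta=0$. For part (a) we take $\xi_k=0$ and construct a deterministic sequence with

$$|\theta_{k+1}-\theta_k|\le C\gamma_k\psi(t_k).\tag{9}$$

Assumption 4 then holds with $\beta_k=\gamma_k\psi(t_k)$ and bounded $H_k$, and $\varepsilon_k=O(\psi(t_k))$.

**Rows 1, 3, 4 and 5.** Let $m=1$, $r_0=0$, $\theta=(\chi,v)$, and

$$\bar h(\theta)=\sin\chi,\qquad\bar G(\theta)=\sin^2\chi+|\sin v|^p,\qquad p\in\{1,2\}.$$

Assumption 6 holds with $K=1$, and $\bar G$ has a Lipschitz derivative when $p=2$. Take $\chi_k=t_k^{-\sigma/2}$, which gives (2).

Take $v_k=v(t_k)$, where $v(\cdot)$ vanishes except for triangular pulses. For each sufficiently large power of two $\tau$, it rises linearly from 0 to $w$ on $[\tau,\tau+\ell]$ and returns linearly to 0 on $[\tau+\ell,\tau+2\ell]$. The parameters are as follows.

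| Row | $p$ | $w$ | $\ell$ |
|---|---|---|---|
| 1 | 2 | $1$ | $(\sigma/10)\log\tau$ |
| 3 | 2 | $\tau^{-\sigma/4}$ | $\tau^{\sigma/2}$ |
| 4 | 1 | $\tau^{-\sigma/2}$ | $\tau^{\sigma/2}$ |
| 5 | 1 | $\tau^{-3\sigma/2}$ | $\tau^{\sigma}$ |

In each case $\ell=o(\tau)$ and $w/\ell=O(\psi(\tau))$. The derivative of $t^{-\sigma/2}$ is also $O(\psi(t))$; in row 5 this uses $\sigma\le1/2$. Thus (9) holds.

Let $i$ and $k$ be the first indices with $t_i\ge\tau$ and $t_k\ge\tau+\ell$. As $\tau\to\infty$, we have $v_i=o(w)$ and $v_k=(1+o(1))w$. Since $\gamma_l\bar G(\theta_l)\le1/2$, the iterates are non-negative, and $1-\gamma_l\bar G(\theta_l)\ge e^{-2\gamma_l\bar G(\theta_l)}$.

There is no pulse during $[\tau-\tau^\sigma/4,\tau)$. On this interval, $\sum\gamma_l\bar G(\theta_l)\le C$ and $\sum\gamma_l\bar h(\theta_l)\ge c\tau^{\sigma/2}$. Consequently,

$$r_i\ge c\tau^{\sigma/2},\qquad r_k\ge c\tau^{\sigma/2}\exp\big(-2(\ell+1)(\tau^{-\sigma}+w^p)\big).\tag{10}$$

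In row 1, (10) gives $r_k\ge c\tau^{\sigma/10}\to\infty$, while $\bar G(\theta_k)\to\sin^21$. Thus $\rho_k/(1+r_k)\to\sin^21$ along these indices.

In rows 3 and 4, the exponent in (10) is bounded, $\bar G(\theta_k)\ge c\tau^{-\sigma/2}$, and $\bar h(\theta_k)\to0$. Thus $\rho_k\ge c$ along these indices.

In row 5, uniformly for $i\le l\le k$,

$$r_l^*=\frac{\sin\chi_l}{\sin^2\chi_l+\sin v_l}=\frac1{\sin\chi_l}-(1+o(1))\tau^{3\sigma/2}v_l .$$

The term $1/\sin\chi_l$ changes by $O(\tau^{3\sigma/2-1})=o(1)$ between $i$ and $k$. Hence $r_k^*-r_i^*\to-1$. On the other hand,

$$|r_k-r_i|\le\sum_{l=i}^{k-1}\gamma_l\bar G(\theta_l)|r_l-r_l^*|\le C\max_{i\le l\le k}|r_l-r_l^*|.$$

These two statements are incompatible with $r_l-r_l^*\to0$.

**Row 2.** Here the nearly null direction rotates. Let $m=2$, $u(\phi)=(\cos\phi,\sin\phi)'$ and $u^\perp(\phi)=(-\sin\phi,\cos\phi)'$. For $\theta=(\phi,\chi,z)\in\mathbb R\times\mathbb R\times\mathbb R^2$, put

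$$\bar G(\theta)=u^\perp(\phi)u^\perp(\phi)'+(\sin^2\chi)I,\qquad\bar h(\theta)=u^\perp(\phi)+\Gamma_\chi(z),$$

where $\Gamma_\chi$ is the projection onto the disc of radius $A|\sin\chi|$ around the origin. These functions are bounded and Lipschitz, and $\bar G$ has a Lipschitz derivative. Assumption 6 holds with $K=1+A$.

Consider the spiral

$$r(t)=t^{\sigma/2}u(\phi(t)),\qquad\phi(t)=\int_1^ts^{-\sigma/2}\,ds.$$

Since $\sigma\le1$, it satisfies $\dot r=u^\perp(\phi)+O(t^{-\sigma/2})$ and $\ddot r=O(t^{-\sigma/2})$. Put $\phi_k=\phi(t_k)$, $\chi_k=t_k^{-\sigma/2}$, and

$$z_k=(\sin^2\chi_k)\,r(t_k)+\frac{r(t_{k+1})-r(t_k)}{\gamma_k}-u^\perp(\phi_k).$$

The derivative bounds give (9) and $|z_k|\le C\chi_k$. Choose $A$ large enough that $\Gamma_{\chi_k}(z_k)=z_k$ for all $k$. Since $u^\perp(\phi_k)'r(t_k)=0$, substitution shows that $r_k=r(t_k)$ solves (1). Therefore $|\rho_k|=|r_{k+1}-r_k|/\gamma_k\to1$, and the average in row 2 tends to 1.

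**Part (b).** Let $m=2$, $r_0=0$, $\gamma_k=t_k^{-\sigma}/4$, $\theta_k=t_k^{-\sigma/2}$, and

$$\bar G(\theta)=\operatorname{diag}(\sin^2\theta,1),\qquad\bar h(\theta)=(\sin\theta,0)'.$$

Let the $(2,1)$ entries of the $\xi_k$ be independent standard normal variables, and let their other entries vanish. Assumptions 1–6 and (2) hold with $\alpha=\sigma$, and $\varepsilon_k=O(t_k^{-1-\sigma/2})$.

The first component of $r_k$ is deterministic. By the argument for (10), it is at least $ct_k^{\sigma/2}$ for large $k$. The second component of $r_k$ equals that of $\rho_k$. It is a centered normal variable whose variance, for large $k$, is at least

$$c\sum_{l<k:\ t_k-t_l\le1}\gamma_l^2t_l^\sigma=\frac c4\sum_{l<k:\ t_k-t_l\le1}\gamma_l\ge\frac c8 .$$

Hence $\rho_k$ does not converge to zero in probability. □
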